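\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\e}{\epsilon}
\newcommand{\bX}{\bar{X}}
\newcommand{\tY}{\tilde{Y}}
\allowdisplaybreaks

\begin{document}

\title{Separation and the Han--Costa Condition\\ over Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sufficient condition of Han and Costa for broadcasting correlated sources is known to be necessary on Gray--Wyner networks and on more capable channels. This paper asks how far these results extend. For every two-receiver discrete memoryless broadcast channel with positive capacity to each receiver, the condition is shown to be necessary for all finite sources if and only if separate source and channel coding is optimal for all of them. In that case Marton's inner bound is the capacity region. Suppose further that distinct inputs have distinct output distributions at one of the receivers, as is true of almost all channels. Then these properties hold if and only if superposition coding, in one fixed order, achieves the private-message capacity region. For a deterministic channel they hold if and only if its output pairs form a disjoint union of complete bipartite graphs. The counterexamples are built from optimal channel codes, and no formula for the capacity region is needed.
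\end{abstract}

\section{Introduction}

A sender observes independent copies of a finite-valued source $S=(S_1,S_2)$ and has access to a discrete memoryless broadcast channel (DM-BC) $p(y_1,y_2|x)$. Receiver $i$ must reproduce the copies of $S_i$. Let $r^*(S)$ be the supremum of all $r$ such that $\lfloor rn\rfloor$ copies can be delivered in $n$ channel uses, with block error probability tending to zero. The source \emph{can be reliably transmitted} if this is possible with $r=1$.

Han and Costa~\cite{HC} gave a single-letter sufficient condition for reliable transmission. It was corrected by Kramer and Nair~\cite{KN} and simplified by Minero and Kim~\cite{MK}. The last paper lists two families of channels on which the condition is also necessary, whatever the source: the noiseless networks of Gray and Wyner~\cite{GW}, and the more capable channels~\cite{KLS}. On both families it is enough to compress the source and then apply a channel code.

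Separate coding is also optimal on every channel if the two sources are conditionally independent given their common part, as Khezeli and Chen~\cite{KC} showed. On the negative side, an example in~\cite{HC} shows that separate coding can be suboptimal. Huang, Liu, and Liu~\cite{HLL} recently constructed a channel on which Marton's inner bound~\cite{Marton} is not the capacity region, so that the Han--Costa condition is not always necessary. These negative results concern particular channels.

Here we show that the known positive results are close to the whole truth. On any channel with positive capacity to each receiver, the Han--Costa condition is necessary for all sources exactly when separate coding is optimal for all sources. Outside a set of channels of measure zero, this happens exactly when one fixed receiver can be made to decode both private messages at no loss of rate. We also settle the deterministic channels. Thus both the condition and separate coding fail on channels as simple as the binary skew-symmetric channel, or two oppositely ordered binary symmetric broadcast channels in parallel.

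The main step turns interference into a source for which separation fails. Take an optimal channel code, and ask receiver~1 to reproduce, besides its messages, a very noisy version of the transmitted codeword. The interference in its channel output is now useful side information. A separate source code cannot match this saving, because the correlation is too weak to be worth putting in a common message. The difficulty is to prove this for an optimal code whose structure is unknown.

Section~II recalls the Han--Costa condition and the rate regions that we need. Section~III states the results and some special cases, Section~IV gives the proofs, and Section~V discusses what remains open. Longer calculations are in the appendices. Notation follows~\cite{EK}, and logarithms are natural unless stated otherwise.

\section{Han and Costa's Condition and Separate Coding}

All alphabets are finite. We assume throughout that the capacities $C_i=\max_{p(x)}I(X;Y_i)$, $i=1,2$, are positive. Only the marginals $p(y_i|x)$ matter, so we take $Y_1$ and $Y_2$ to be conditionally independent given $X$.

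A source satisfies the \emph{Han--Costa condition} if, for some $p(u_0,u_1,u_2,x|s_1,s_2)$,
\begin{equation}\label{hc}
\begin{aligned}
H(S_1)&\le I(U_0,U_1,S_1;Y_1)-I(U_0,U_1;S_2|S_1),\\
H(S_2)&\le I(U_0,U_2,S_2;Y_2)-I(U_0,U_2;S_1|S_2),\\
H(S)&\le I(U_0,U_1,S_1;Y_1)+I(U_2,S_2;Y_2|U_0)-\Theta,\\
H(S)&\le I(U_1,S_1;Y_1|U_0)+I(U_0,U_2,S_2;Y_2)-\Theta,\\
H(S)&\le I(U_0,U_1,S_1;Y_1)+I(U_0,U_2,S_2;Y_2)-\Theta-I(S;U_0),
\end{aligned}
\end{equation}
where $\Theta=I(U_1,S_1;U_2,S_2|U_0)$.

\begin{thm}[\cite{HC,KN,MK}]
A source that satisfies \eqref{hc} with strict inequalities can be reliably transmitted.
\end{thm}

The \emph{$l$-letter condition} is \eqref{hc} applied to $l$ copies of the source and $l$ uses of the channel.

\emph{Channel coding}: Let $\cC$ be the capacity region for triples $R=(R_0,R_1,R_2)$ of common and private rates. It is compact and convex. Let $\cM\subseteq\cC$ be the set of $R\ge0$ such that
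\begin{equation}\label{marton}
\begin{aligned}
R_0+R_1&\le I(U_0,U_1;Y_1),\\
R_0+R_2&\le I(U_0,U_2;Y_2),\\
R_0+R_1+R_2&\le I(U_0,U_1;Y_1)+I(U_2;Y_2|U_0)-I(U_1;U_2|U_0),\\
R_0+R_1+R_2&\le I(U_1;Y_1|U_0)+I(U_0,U_2;Y_2)-I(U_1;U_2|U_0),\\
2R_0+R_1+R_2&\le I(U_0,U_1;Y_1)+I(U_0,U_2;Y_2)-I(U_1;U_2|U_0)
\end{aligned}
\end{equation}
for some $p(u_0,u_1,u_2,x)$. This convex set equals Marton's region~\cite{LKP}, and it is compact by the cardinality bounds of~\cite{GA}. Inspection of \eqref{marton} shows that
\begin{equation}\label{slack}
\text{if $R\ge0$ satisfies \eqref{marton} up to an additive $\gamma$, then }\big((R_j-\gamma)^+\big)_{j=0,1,2}\in\cM .
\end{equation}

K\"orner and Marton~\cite{KM} proved that a nonnegative triple $(R_0,R_1,0)$ lies in $\cC$ if and only if
\begin{equation}\label{km}
R_0\le I(U;Y_2),\qquad R_0+R_1\le I(U;Y_2)+I(X;Y_1|U),\qquad R_0+R_1\le I(X;Y_1)
\end{equation}
for some $p(u,x)$. Such a triple lies in $\cM$: take $U_0=U$, $U_1=X$, and $U_2$ constant.

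\emph{Source coding}: The Gray--Wyner region $\cG(S)$ consists of the triples that dominate
\[
R(T)=\big(I(T;S),\,H(S_1|T),\,H(S_2|T)\big)
\]
for some $p(t|s)$. It is closed and convex~\cite{GW}. The triple $R=R(T)$ satisfies
\begin{equation}\label{gw}
\begin{aligned}
R_0+R_1&=H(S_1)+I(T;S_2|S_1),\\
R_0+R_2&=H(S_2)+I(T;S_1|S_2),\\
R_0+R_1+R_2&=H(S)+I(S_1;S_2|T).
\end{aligned}
\end{equation}
If $S$ and $S'$ are independent, the source $((S_1,S_1'),(S_2,S_2'))$ has region $\cG(S)+\cG(S')$. The nontrivial inclusion follows from the chain rule, with auxiliary variables $T$ for $S$ and $(T,S)$ for $S'$. In particular, $\cG(S^k)=k\,\cG(S)$.

\begin{defn}
\emph{Separation is optimal} on a channel if $\rho\,\cG(S)\cap\cC\ne\emptyset$ for every source $S$ and every $0<\rho<r^*(S)$.
\end{defn}

This definition uses the true capacity region, so it allows arbitrary channel codes. If separation is optimal and $S$ can be reliably transmitted, then letting $\rho\uparrow1$ gives $\cG(S)\cap\cC\neq\emptyset$.

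\section{A Characterization of the Channels}

Our first result makes no structural assumption on the channel.

\begin{thm}\label{all}
For a DM-BC with $C_1,C_2>0$, the following are equivalent.
\begin{itemize}
\item[(i)] Every source that can be reliably transmitted satisfies the Han--Costa condition.
\item[(ii)] There is an $L$ such that every source with $r^*(S)>1$ satisfies the $l$-letter condition for some $l\le L$.
\item[(iii)] Separation is optimal.
\end{itemize}
When they hold, $\cC=\cM$.
\end{thm}

Call receiver~1 \emph{dominant} if $(0,R_1,R_2)\in\cC$ implies $(R_2,R_1,0)\in\cC$. By \eqref{km}, this means that superposition coding, with receiver~1 decoding both messages, achieves the private-message capacity region. Dominance of receiver~2 is defined symmetrically.

Say that receiver~$i$ has \emph{distinct rows} if the distributions $p(y_i|x)$, $x\in\mathcal X$, are pairwise different. The \emph{graph} of a deterministic channel is the bipartite graph whose edges are the pairs $(y_1(x),y_2(x))$.

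\begin{thm}\label{char}
Consider a DM-BC with $C_1,C_2>0$.
\begin{itemize}
\item[(a)] If at least one receiver has distinct rows, then (i)--(iii) hold if and only if one of the two receivers is dominant.
\item[(b)] If the channel is deterministic, then (i)--(iii) hold if and only if every connected component of its graph is complete bipartite.
\end{itemize}
\end{thm}

\emph{Remark 1:} For fixed alphabets, the hypothesis of (a) holds on an open set of channels of full measure. It holds for every binary-input channel with $C_1>0$.

\emph{Remark 2:} The ``if'' part of (a) holds without distinct rows. It is a short consequence of a theorem of Khezeli and Chen~\cite{KC}. Our contribution to (a) is the ``only if'' part.

\emph{Remark 3:} The following special cases illustrate the theorems.
\begin{itemize}
\item[a)] \emph{Ordered receivers}: More capable channels have a dominant receiver. So does every channel made of a binary symmetric and a binary erasure channel~\cite{Nair}. On these channels the Han--Costa condition cannot be improved.

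\item[b)] \emph{The binary skew-symmetric channel}: Let $C_0=\max_{p(x)}\min_iI(X;Y_i)$ be the common-message capacity. Dominance forces $C_0=\min\{C_1,C_2\}$. For two mirror-image noisy Z-channels, $C_1=C_2$ but the optimal input distributions differ, so $C_0<C_1$. Hence (i)--(iii) fail, although the input is binary.

\item[c)] \emph{Parallel degraded channels}: Dominance also forces the sum capacity to equal $\max\{C_1,C_2\}$. Take two binary symmetric broadcast channels in parallel, with crossover probabilities below $1/2$, and let each receiver be strictly better on one of them. Giving each subchannel to its better receiver exceeds $\max\{C_1,C_2\}$. Hence (i)--(iii) fail on the product, although they hold on each factor. Appendix~D works out an erasure version of this example with an explicit gap.

\item[d)] \emph{Gray--Wyner networks}: Here the graph consists of complete bipartite components of equal dimensions. By (b), the only deterministic extension is to let the sizes of the private links depend on the common symbol.
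\end{itemize}

\section{Proof of Theorems \ref{all} and \ref{char}}

We first show that a source which defeats separation can be modified to defeat the Han--Costa condition. We then show that, if separation is optimal, optimal codes with two private messages must be free of interference. Both theorems follow from this by convexity arguments.

\emph{Sources in bursts}: The modification concentrates the source in rare, long bursts.

\begin{lem}\label{burst}
Suppose that $\rho\,\cG(S)\cap\cC=\emptyset$ for some $\rho>0$, and let $0<r<r^*(S)/\rho$. For every $L$ there is a source $\tilde S$ with $r^*(\tilde S)\ge r$ that violates the $l$-letter condition for all $l\le L$.
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\emph{Weighted rates}: For $\mu=(\mu_1,\mu_2,\mu_3)\ge0$, put
\begin{align*}
J_\mu(R)&=\mu_1(R_0+R_1)+\mu_2(R_0+R_2)+\mu_3(R_0+R_1+R_2)\\
&=\lambda_0R_0+\lambda_1R_1+\lambda_2R_2,
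\end{align*}
where $\lambda_0=\mu_1+\mu_2+\mu_3$ and $\lambda_i=\mu_i+\mu_3$ for $i=1,2$. Let
\[
c(\mu)=\max_{R\in\cC}J_\mu(R),\qquad g_\mu(S)=\min_T J_\mu(R(T)).
\]
We write $\mu>0$ when all three entries are positive. A triple $R\in\cC$ is a \emph{two-sided maximizer} for $\mu>0$ if $J_\mu(R)=c(\mu)$ and $R_1,R_2>0$.

\begin{lem}\label{price}
Suppose that separation is optimal and that $\mu>0$ has a two-sided maximizer. Then for every source $S$, every $n$, and every channel input $X^n$ that is a function of a single copy of $S$,
\begin{equation}\label{star}
g_\mu(S)\le n\,c(\mu)+\lambda_1H(S_1|Y_1^n)+\lambda_2H(S_2|Y_2^n).
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $R$ be the maximizer and $\beta_i=H(S_i|Y_i^n)$. Choose $N>0$ with $NR_i\ge\beta_i$ for $i=1,2$. Let $W_0,W_1,W_2$ be independent of each other and of $S$, with entropies $NR_0$, $NR_1-\beta_1$, and $NR_2-\beta_2$. Define the source $S'$ by $S_i'=(S_i,W_0,W_i)$.

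To deliver $k$ copies of $S'$, first send $X^n$ for each copy of $S$. By the Slepian--Wolf theorem~\cite{SW}, receiver~$i$ then needs a bin index of $k\beta_i+o(k)$ nats to recover $S_i^k$. These indices and the compressed sequences $W_j^k$ form three messages of $kNR_j+o(k)$ nats, the common one being absent if $R_0=0$. A channel code delivers them in $kN+o(k)$ further uses. The messages need not be uniform or independent, because adding independent uniform cyclic shifts makes them so, and the best shifts can then be fixed.

Thus $r^*(S')\ge1/(n+N)$, and optimality of separation gives $g_\mu(S')\le(n+N)c(\mu)$. On the other hand, additivity of $\cG$ and \eqref{gw} give
\[
g_\mu(S')\ge g_\mu(S)+NJ_\mu(R)-\lambda_1\beta_1-\lambda_2\beta_2 .
\]
Since $J_\mu(R)=c(\mu)$, \eqref{star} follows.
\end{IEEEproof}

The use of a first transmission as decoder side information comes from systematic source--channel coding~\cite{SVZ}.

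\emph{Absence of interference}: Identify two inputs when they have the same row $p(y_i|x)$, and let $\bX_i$ be the class of $X$. This is the part of the input that affects receiver~$i$.

By \emph{codes achieving $R$} we mean deterministic codes, for an infinite set of lengths $n$, with independent uniform messages $M=(M_0,M_1,M_2)$, rates tending to $R$, and vanishing error probability. They exist for every $R\in\cC$.

\begin{lem}\label{key}
Suppose that separation is optimal and that $R$ is a two-sided maximizer for some $\mu>0$. Then there are codes achieving $R$ with
\begin{equation}\label{free}
H(\bX_i^n|M_0,M_i)=o(n),\qquad i=1,2.
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{lem}\label{single}
If codes achieving $R$ satisfy \eqref{free}, then $R\in\cM$.
\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\emph{Proof of Theorem \ref{all}}: Clearly (i) implies (ii). If (iii) fails for some $S$ and $\rho$, then Lemma~\ref{burst} with $1<r<r^*(S)/\rho$ shows that (ii) fails. It remains to derive $\cC=\cM$ and (i) from (iii).

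Let $\mu>0$ and let $R\in\cC$ maximize $J_\mu$. If $R_1=0$ or $R_2=0$, then $R\in\cM$ by \eqref{km} or its mirror image. Otherwise $R\in\cM$ by Lemmas~\ref{key} and~\ref{single}. Hence $c(\mu)=\max_{\cM}J_\mu$ for all $\mu>0$, and by continuity for all $\mu\ge0$.

Write $a(R)=(R_0+R_1,\,R_0+R_2,\,R_0+R_1+R_2)$. The set $a(\cM)$ is compact and convex. By the separating hyperplane theorem, every $R\in\cC$ therefore has $a(R)\le a(R')$ for some $R'\in\cM$. The left sides of \eqref{marton} are nonnegative combinations of the entries of $a(R)$, so $R\in\cM$. This proves $\cC=\cM$.

Now suppose that $S$ can be reliably transmitted. Then $\cG(S)$ meets $\cM$, so some $R(T)$ satisfies \eqref{marton} for some $(U_0,U_1,U_2,X)$. Take these variables independent of $(S,T)$. By \eqref{gw}, the inequalities \eqref{hc} for the auxiliary variables $((U_0,T),U_1,U_2)$ are exactly the inequalities \eqref{marton} for $R(T)$. This proves (i). \hfill$\blacksquare$

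\emph{Proof of Theorem \ref{char}(a)}: Suppose that receiver~1 is dominant. Khezeli and Chen~\cite[Theorem~6]{KC} show that if $\rho<r^*(S)$, then $\cC$ contains $\rho\,(0,R_1,R_2)$ whenever $0\le R_i\le H(S_i)$ and $R_1+R_2\le H(S)$. So $\cC$ contains $\rho\,(0,H(S_1|S_2),H(S_2))$. By dominance it contains $\rho\,(H(S_2),H(S_1|S_2),0)$, which is $\rho R(T)$ for $T=S_2$. Thus separation is optimal.

Conversely, suppose that separation is optimal and that receiver~1, say, has distinct rows. Then $\bX_1=X$. By Fano's inequality, all codes achieving $R$ satisfy $H(X^n|M_0,M_1)\ge nR_2-o(n)$. Lemma~\ref{key} therefore shows that \emph{no $\mu>0$ has a two-sided maximizer}. We use only this symmetric statement from now on.

Let $d_1(\mu)$ be the maximum of $J_\mu$ over $\cC\cap\{R_2=0\}$, and let $d_2(\mu)$ be the maximum over $\cC\cap\{R_1=0\}$. These functions are continuous, and $c=\max\{d_1,d_2\}$ for all $\mu\ge0$.

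For $\mu>0$, the maximizers of $J_\mu$ form a convex set, so they all lie in one of the planes $R_1=0$ and $R_2=0$. If $d_1(\mu)=d_2(\mu)$, some maximizer then lies in both. Hence
\begin{equation}\label{tie}
\mu>0\ \text{ and }\ d_1(\mu)=d_2(\mu)\quad\Longrightarrow\quad c(\mu)=\lambda_0C_0 .
\end{equation}
Also, directly from the definitions,
\begin{equation}\label{edge}
d_1(\mu)=\lambda_0C_1\ \text{ if }\mu_2=0,\qquad d_2(\mu)=\lambda_0C_2\ \text{ if }\mu_1=0 .
\end{equation}

Assume that $C_0<\min\{C_1,C_2\}$, and move $\mu$ along the two segments from $(1,0,0)$ to $(0,0,1)$ to $(0,1,0)$. By \eqref{edge}, $c(\mu)>\lambda_0C_0$ on the whole path. The difference $d_1-d_2$ starts at $C_1-C_0>0$ and ends at $C_0-C_2<0$. These strict inequalities survive when the path is shifted by a small positive multiple of $(1,1,1)$. The difference vanishes somewhere on the shifted path, which contradicts \eqref{tie}.

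So we may assume that $C_0=C_2$. When $\mu_1=0$ we then have $d_1\ge\lambda_0C_0=d_2$, and hence $c=d_1$. Let
\[
\mathcal D=\{(R_1,R_2):(R_2,R_1,0)\in\cC\},
\]
and fix $(0,R_1,R_2)\in\cC$. For $0\le w_1\le w_2$, the choice $\mu=(0,w_2-w_1,w_1)$ gives
\[
w_1R_1+w_2R_2\le c(\mu)=d_1(\mu)=\max_{(R_1',R_2')\in\mathcal D}\,(w_1R_1'+w_2R_2').
\]
In particular $R_1+R_2\le C_1$. Since $(C_1,0)\in\mathcal D$, the left side is bounded by the maximum over $\mathcal D$ for $w_1\ge w_2\ge0$ as well. The set $\mathcal D$ is compact, convex, and closed under lowering rates. Hence $(R_1,R_2)\in\mathcal D$, and receiver~1 is dominant. \hfill$\blacksquare$

\emph{Proof of Theorem \ref{char}(b)}: Suppose that separation is optimal. In the spirit of the example in~\cite{HC}, let $S$ be uniform on the edges of the graph. It can be sent uncoded, so some $R(T)$ lies in $\cC$. By \eqref{gw} and the cutset bound, there is a $p(x)$ with
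\begin{gather*}
H(S_1)+I(T;S_2|S_1)\le H(Y_1),\qquad H(S_2)+I(T;S_1|S_2)\le H(Y_2),\\
H(S)+I(S_1;S_2|T)\le H(Y_1,Y_2).
\end{gather*}
The last inequality forces $(Y_1,Y_2)$ to be uniform on the edges. All three conditional mutual informations therefore vanish.

Because the first two vanish, $p(t|s)$ agrees on edges that share a vertex, so it is constant on each component. The support of $S$ given $T=t$ is thus a union of components. Because the third vanishes, this support is a product set. It is therefore a single complete bipartite component, and every component arises from some $t$.

Conversely, let component $j$ be complete bipartite with sides of sizes $b_1(j)$ and $b_2(j)$. Let $K$ denote the component of the transmitted edge. For every distribution of $K$,
\begin{equation}\label{block}
\big(H(K),\,\E\log b_1(K),\,\E\log b_2(K)\big)\in\cM .
\end{equation}
To see this, take $U_0=K$ and $U_i=Y_i$, with the edge uniform within its component.

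Given reliable codes for $k=\lfloor\rho n\rfloor$ source copies, put $T=K^n$, and let $K$ have the time-averaged distribution. Then $I(T;S^k)\le nH(K)$. Fano's inequality gives $H(S_i^k|T)\le n\,\E\log b_i(K)+o(n)$. By \eqref{block}, the closed set $\rho\,\cG(S)$ is at distance zero from the compact set $\cC$, so the two intersect. \hfill$\blacksquare$

\section{Discussion}

Theorem~\ref{all} explains why the channels for which the Han--Costa condition has been proved necessary for all sources are also solved by separate coding. No other kind exists. If the joint scheme beats separation on a channel for even one source, then it is suboptimal on that channel for another. The theorem also shows that a separation theorem for all sources on a given DM-BC would establish Marton's region as its capacity region.

The sources of Appendix~B are only slightly more general than messages. Their conditional mutual information given the common message is $O(\e^2n)$, with $\e$ as small as desired. So on a channel with distinct rows and no dominant receiver, the conditional independence assumed in the separation theorem of~\cite{KC} cannot be relaxed to a small fraction of the source entropy.

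The results have three limitations. The source alphabets depend on the channel and on $L$, and the general proof gives no numerical bound on the gap. Dominance is a property of the capacity region, and we give no general procedure for testing it. Finally, a noisy channel with repeated rows at both receivers is covered by Theorem~\ref{all}, but not by the explicit criteria of Theorem~\ref{char}.

\appendices

\section{Proof of Lemma \ref{burst}}

Let $N$ be a large integer and let $F$ be a Bernoulli variable of mean $\rho/N$, independent of $S^N$. Put $\tilde S_i=S_i^N$ if $F=1$, and $\tilde S_i=*$ otherwise, where $*$ is a new symbol.

\emph{Transmission}: With high probability, $k$ copies of $\tilde S$ contain at most $k\rho+o(k)$ copies of $S$. Pad these with dummy copies and send them with a code for $S$ of rate $r'$, where $r\rho<r'<r^*(S)$. Then send $F^k$ to each receiver in turn. The number of channel uses is
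\[
k\big[\rho/r'+H(F)(1/C_1+1/C_2)+o(1)\big].
\]
Since $H(F)\to0$ as $N\to\infty$, we have $r^*(\tilde S)\ge r$ for large $N$.

\emph{The source coding region}: For any $T$,
\[
I(T;\tilde S)\ge\frac\rho N I(T;S^N|F=1),\qquad H(\tilde S_i|T)\ge\frac\rho N H(S_i^N|T,F=1).
\]
Hence $\cG(\tilde S)\subseteq(\rho/N)\,\cG(S^N)=\rho\,\cG(S)$.

\emph{Failure of the condition}: Suppose that $Z=\tilde S^l$ satisfies \eqref{hc} over $l\le L$ channel uses. Let $F'$ indicate that $Z$ contains a burst. As $Z$ is constant when $F'=0$,
\[
I(Z;Y_i^l|U_0)\le H(F')+\Pr\{F'=1\}\,L\log|\mathcal Y_i|\le\gamma_N,
\]
where $\gamma_N\to0$ does not depend on $l$ or on the auxiliary variables. With $U_0'=(U_0,Z)$, the chain rule gives
\begin{align*}
I(U_0,U_i,Z_i;Y_i^l)&\le I(U_0',U_i;Y_i^l),\\
I(U_i,Z_i;Y_i^l|U_0)&\le I(U_i;Y_i^l|U_0')+\gamma_N,\\
I(U_1,Z_1;U_2,Z_2|U_0)&\ge I(Z_1;Z_2|U_0)+I(U_1;U_2|U_0').
\end{align*}
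Substitute these into \eqref{hc}, and use \eqref{gw} with $T=U_0$. The triple $R(U_0)\in\cG(Z)\subseteq l\rho\,\cG(S)$ then satisfies \eqref{marton} for the $l$-fold channel up to $\gamma_N$, with auxiliary variables $(U_0',U_1,U_2)$.

Marton's region for that channel is contained in $l\,\cC$. By \eqref{slack}, the sets $\rho\,\cG(S)$ and $\cC$ are within $\gamma_N$ of each other in the maximum norm. They are disjoint, the first is closed, and the second is compact. This is impossible for large $N$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{key}}

Take any codes achieving $R$ and write $A=(M_0,M_1)$. We find a subsequence on which $H(\bX_1^n|A)=o(n)$. Repeating the argument for receiver~2 on that subsequence proves the lemma.

Choose $f:\mathcal Y_1\to[-1,1]$ such that $\phi(x)=\E[f(Y_1)|X=x]$ takes different values on different rows. Any $f$ outside finitely many hyperplanes will do. Put $\phi_t=\phi(X_t)$.

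\emph{Removing low-rate information}: We first condition on whatever a negligible amount of information can reveal about the letters $\phi_t$. This device is related to wringing~\cite{Ahlswede} and to correlation rounding~\cite{RT}.

For a finite random variable $B$ jointly distributed with $M$, let
\[
v_n(B)=\frac1n\sum_{t=1}^n\E\Var(\phi_t|A,B).
\]
Define
\[
\sigma(\delta)=\liminf_{n}\ \inf\{v_n(B):I(B;M|A)\le n\delta\},\qquad \sigma=\lim_{\delta\downarrow0}\sigma(\delta).
\]
The limit exists in $[0,1]$ because $\sigma(\delta)$ is nonincreasing. A diagonal argument gives a subsequence and variables $B=B_n$ with
\begin{equation}\label{pin}
I(B;M|A)=o(n),\qquad v_n(B)\to\sigma .
\end{equation}
We work on this subsequence. Given $M$, we take $B$ conditionally independent of all other variables below.

Suppose that $\sigma=0$. Estimate $\bX_{1t}$ by the class whose value of $\phi$ is nearest to $\E[\phi_t|A,B]$. By Chebyshev's inequality the error probability, averaged over $t$, tends to zero. Fano's inequality then gives
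\[
H(\bX_1^n|A)\le I(B;M|A)+\sum_tH(\bX_{1t}|A,B)=o(n),
\]
as required. We now assume $\sigma>0$ and contradict \eqref{star}.

\emph{The source}: Put $\kappa=\mu_2/\lambda_1>0$. Choose $\delta>0$, and then $\e\in(0,1)$, so small that
\begin{equation}\label{choice}
\Big(2+\frac1\kappa\Big)\big(\sigma-\sigma(\delta)\big)\le\frac{\sigma^2}2,\qquad
\lambda_1\e^2\le\mu_1\delta,\qquad
\frac{\sigma-\sigma^2}{1-\e^2}<\sigma-\frac{\sigma^2}2 .
\end{equation}
Given $M$, let $V_1,\dots,V_n\in\{-1,1\}$ be independent of each other and of the channel outputs, with $\E[V_t|M]=\e\phi_t$. Write $V=V^n$ and set
\[
S_1=(A,V),\qquad S_2=(M_0,M_2).
\]
The codeword $X^n$ is a function of $S$, so Lemma~\ref{price} applies.

Let $d(a\|b)$ be the relative entropy between $\pm1$-valued variables of means $a$ and $b$. Its second derivative in $a$ is $1/(1-a^2)$. Hence
\begin{equation}\label{div}
d(a\|b)\ge\frac{(a-b)^2}2\ \text{ always},\qquad
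d(a\|b)\le\frac{(a-b)^2}{2(1-\e^2)}\ \text{ if }|a|,|b|\le\e .
\end{equation}
Finally, let $\xi_t=\phi_t-\E[\phi_t|A,B]$, so that $\frac1n\sum_t\E\xi_t^2\to\sigma$.

\emph{What the channel output saves}: We have $\E[\xi_tf(Y_{1t})]=\E[\xi_t\phi_t]=\E\xi_t^2$. Therefore
\[
\E\Var(\phi_t|A,B,Y_{1t})\le\E\big(\xi_t-\sigma f(Y_{1t})\big)^2\le(1-2\sigma)\E\xi_t^2+\sigma^2 .
\]
The average of the right side over $t$ tends to $\sigma-\sigma^2$.

By Fano's inequality, $H(A|Y_1^n)$ and $H(S_2|Y_2^n)$ are $o(n)$. Also $I(B;V|A,Y_1^n)\le I(B;M|A)=o(n)$. The upper bound in \eqref{div} now gives
\begin{align}
H(S_1|Y_1^n)&\le\sum_tH(V_t|A,B,Y_{1t})+o(n)\nonumber\\
&=H(V|M)+\sum_t\E\,d\big(\e\phi_t\,\big\|\,\e\,\E[\phi_t|A,B,Y_{1t}]\big)+o(n)\nonumber\\
&\le H(V|M)+\frac{n\e^2}2\cdot\frac{\sigma-\sigma^2}{1-\e^2}+o(n).\label{upper}
\end{align}

\emph{What a separate source code needs}: Let $T$ be any auxiliary variable for $S$. All error terms below are uniform in $T$. We have
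\begin{align*}
J_\mu(R(T))={}&\big[\lambda_0I(T;M)+\lambda_1H(A|T)+\lambda_2H(M_0,M_2|T)\big]\\
&+\lambda_0I(T;V|M)+\lambda_1H(V|A,T).
\end{align*}
By \eqref{gw} for the source $(A,(M_0,M_2))$, the bracket is at least $nc(\mu)+\mu_1I(T;M|A)-o(n)$. Moreover,
\[
H(V|A,T)=H(V|M)-I(T;V|M)+I(V;M|A,T).
\]
Since $\lambda_0-\lambda_1=\mu_2$, it follows that
\begin{equation}\label{lower}
J_\mu(R(T))\ge nc(\mu)+\lambda_1H(V|M)+\Delta(T)-o(n),
\end{equation}
where
\[
\Delta(T)=\mu_1I(T;M|A)+\lambda_1I(V;M|A,T)+\mu_2I(T;V|M).
\]
We claim that
\begin{equation}\label{claim}
\Delta(T)\ge\frac{n\lambda_1\e^2}2\Big(\sigma-\frac{\sigma^2}2\Big)-o(n).
\end{equation}

\emph{Case 1}: $I(T,V;M|A)\ge n\delta/2$. Since $\lambda_1\ge\mu_1$, we get
\[
\Delta(T)\ge\mu_1I(T,V;M|A)\ge n\mu_1\delta/2\ge n\lambda_1\e^2/2,
\]
which implies \eqref{claim}.

\emph{Case 2}: $I(T,V;M|A)<n\delta/2$. For large $n$,
\[
I(B,T,V;M|A)\le I(T,V;M|A)+I(B;M|A)\le n\delta,
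\]
and so $v_n(B,T,V)\ge\sigma(\delta)-o(1)$. Put $Z_t=(A,B,T,V^{t-1})$ and $\pi_t=\E[\xi_t|Z_t]$. As $Z_t$ is a function of $(A,B,T,V)$,
\begin{equation}\label{pi}
\frac1n\sum_t\E\pi_t^2\le v_n(B)-v_n(B,T,V)\le\sigma-\sigma(\delta)+o(1).
\end{equation}

Define
\[
m_t=\E[V_t|M,Z_t],\qquad \bar m_t=\E[V_t|Z_t],\qquad \psi_t=m_t-\e\phi_t .
\]
Given $M$, the variable $B$ is independent of $(T,V)$, and $V_t$ is independent of $(B,V^{t-1})$. The chain rule and the lower bound in \eqref{div} therefore give
\begin{align}
I(V;M|A,T)&\ge I(V;M|A,B,T)=\sum_tI(V_t;M|Z_t)\ge\frac12\sum_t\E(m_t-\bar m_t)^2,\label{p1}\\
I(T;V|M)&=\sum_tI(V_t;Z_t|M)\ge\frac12\sum_t\E\psi_t^2 .\label{p2}
\end{align}

Now $\E[\psi_t|M,B]=0$, so $\E[\psi_t\xi_t]=0$. Also $\E[\bar m_t\xi_t]=\E[m_t\pi_t]$ and $\xi_t-\pi_t=\phi_t-\E[\phi_t|Z_t]$. Hence
\[
\E[(m_t-\bar m_t)\xi_t]=\E[(\e\phi_t+\psi_t)(\xi_t-\pi_t)]=\e\,\E\xi_t^2-\e\,\E\pi_t^2-\E[\psi_t\pi_t].
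\]
Completing a square twice, we obtain
\begin{align*}
\E(m_t-\bar m_t)^2+\kappa\,\E\psi_t^2
&\ge2\e\,\E[(m_t-\bar m_t)\xi_t]-\e^2\E\xi_t^2+\kappa\,\E\psi_t^2\\
&=\e^2\E\xi_t^2-2\e^2\E\pi_t^2+\E\big[\kappa\psi_t^2-2\e\psi_t\pi_t\big]\\
&\ge\e^2\big[\E\xi_t^2-(2+1/\kappa)\,\E\pi_t^2\big].
\end{align*}
Sum over $t$ and multiply by $\lambda_1/2$. By \eqref{p1} and \eqref{p2}, the resulting left side is at most $\Delta(T)$. Then \eqref{pi} and \eqref{choice} give \eqref{claim}.

\emph{The contradiction}: Substitute \eqref{upper}, \eqref{lower}, and \eqref{claim} into \eqref{star}. The terms $nc(\mu)$ and $\lambda_1H(V|M)$ cancel. Dividing by $n\lambda_1\e^2/2$ and letting $n\to\infty$ leaves
\[
\sigma-\frac{\sigma^2}2\le\frac{\sigma-\sigma^2}{1-\e^2},
\]
contrary to \eqref{choice}. Hence $\sigma=0$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{single}}

We apply the converse argument of Nair and El Gamal~\cite{NE} to slightly stronger receivers. Fix $\eta\in(0,1)$. Let $\tY_{it}$ consist of $Y_{it}$ and a second symbol, which equals $\bX_{it}$ with probability $\eta$ and is erased otherwise. The erasures are independent over $i$ and $t$, and of everything else. Put $\Gamma_t=(M_0,\tY_1^{t-1},\tY_{2,t+1}^n)$.

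The messages are independent, so \eqref{free} gives $I(\bX_1^n;\bX_2^n|M_0)=o(n)$. By data processing and the chain rule,
\begin{equation}\label{indep}
o(n)=I(\tY_1^n;\tY_2^n|M_0)\ge\sum_tI(\tY_{1t};\tY_{2t}|\Gamma_t)\ge\eta^2\sum_tI(\bX_{1t};\bX_{2t}|\Gamma_t).
\end{equation}
Fano's inequality gives, for $i=1,2$,
\[
nR_0\le\sum_tI(\Gamma_t;\tY_{it})+o(n),\qquad n(R_0+R_i)\le\sum_tI(X_t;\tY_{it})+o(n).
\]
Together with the Csisz\'ar sum identity, it also gives
\begin{align*}
n(R_0+R_1+R_2)-o(n)&\le I(M_0,M_1;\tY_1^n)+I(M_2;\tY_2^n|M_0,M_1)\\
&\le\sum_t\big[I(\Gamma_t,M_1;\tY_{1t})+I(X_t;\tY_{2t}|\Gamma_t,M_1)\big]\\
&\le\sum_t\big[I(X_t;\tY_{1t})+I(X_t;\tY_{2t}|\Gamma_t)\big].
\end{align*}
The last step uses the Markov chain $(\Gamma_t,M_1)\to X_t\to(\tY_{1t},\tY_{2t})$. The bound with the receivers exchanged holds with the same $\Gamma_t$.

Let $Q$ be an independent uniform time index, and put $U_0=(Q,\Gamma_Q)$, $X=X_Q$, and $U_i=\bX_{iQ}$. Then $I(U_0,U_i;Y_i)=I(X;Y_i)$ and $I(U_i;Y_i|U_0)=I(X;Y_i|U_0)$. By \eqref{indep}, $I(U_1;U_2|U_0)\to0$.

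Replacing $\tY_i$ by $Y_i$ in the rate bounds lowers each single-letter term by at most $\eta\log|\mathcal X|$. This yields the first four inequalities of \eqref{marton} up to $2\eta\log|\mathcal X|+o(1)$. Adding the bound on $R_0$ for $i=2$ to the third yields the fifth, up to $3\eta\log|\mathcal X|+o(1)$. Let $n\to\infty$ and then $\eta\to0$. Since $\cM$ is closed, \eqref{slack} gives $R\in\cM$. \hfill$\blacksquare$

\section{An Example with an Explicit Gap}

Information is measured in bits in this appendix. The input is a pair of bits $(X_a,X_b)$. Receiver~1 sees $X_a$, and sees $X_b$ through a channel with erasure probability $3/4$. Receiver~2 sees $X_b$, and sees $X_a$ through such a channel. Let $S_1,S_2$ be uniform bits that differ with probability $1/5$, so that $I=I(S_1;S_2)=0.2780\ldots$.

\emph{Separate coding}: For codes achieving $R$, put $A=(M_0,M_1)$. Fano's and Shearer's inequalities give
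\begin{align*}
n(R_0+R_1)-o(n)&\le n-H(X_a^n|A)+\tfrac14\big(n-H(X_b^n|A,X_a^n)\big)\\
&\le\tfrac54n-\tfrac14H(X^n|A)\le\tfrac54n-\tfrac14nR_2+o(n).
\end{align*}
Adding the symmetric bound shows that $\frac85R_0+R_1+R_2\le2$ on $\cC$.

The source has correlation coefficient $3/5$. The two-function hypercontractive inequality~\cite{OD} states that $\E[f_1(S_1)f_2(S_2)]\le\|f_1\|_{8/5}\|f_2\|_{8/5}$. Apply it to $f_i=(p(s_i|t)/p(s_i))^{5/8}$, use the variational formula for relative entropy, and average over $t$. This gives $I(T;S_1)+I(T;S_2)\le\frac85I(T;S)$. Hence $\frac85R_0+R_1+R_2\ge2$ on $\cG(S)$, and $\rho\,\cG(S)\cap\cC=\emptyset$ for every $\rho>1$.

\emph{Joint coding}: For half of $k$ source copies, send $S_2$ uncoded on $X_b$, and send a Slepian--Wolf index of $S_1$, of rate $1-I/4$, on $X_a$. For the other half, exchange the roles. Each subchannel is used $k(1-I/8)+o(k)$ times, so
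\[
r^*(S)\ge\frac1{1-I/8}>1.036 .
\]
Separation therefore fails for a pair of binary sources. By Lemma~\ref{burst}, for every $L$ this four-input channel also carries, at rate $1.036$, a source that violates the $l$-letter condition for all $l\le L$.

\end{document}
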